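# Limits of Greedy Leader Selection in Linear Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— In a leader-follower system with noisy links, the standard way to meet a bound on the total error variance is to add leaders greedily. The published guarantees for this algorithm allow it to exceed the minimum number of leaders $k^*$ by a logarithmic factor. This paper studies how far these guarantees can be improved on connected undirected networks. For a static topology, we construct networks with identical links on which the algorithm uses more than $(\pi^2/4-\epsilon)k^*$ leaders. We also prove that it never uses more than $\lceil(1+\pi/2)k^*\rceil$, whatever the link variances. Its asymptotic worst-case ratio therefore lies between 2.467 and 2.571. For switching topologies no constant is possible: two tree topologies on $n$ nodes can force the greedy algorithm to use $\Omega(\log n)$ times the optimal number of leaders.**

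## I. Introduction

Sensor localization and formation control rely on agents that estimate their states from noisy relative measurements. A few leader agents know their states exactly. The error variance of every other agent equals its effective resistance to the leaders [2]. Since leaders are costly, a basic design problem is to keep the total variance below a given bound with as few leaders as possible.

Clark and Poovendran [1] showed that the total variance is supermodular in the leader set and proposed greedy algorithms for static and time-varying topologies. Their guarantees come from the general theory of submodular functions [3], [4]: a factor $1-1/e$ for a fixed number of leaders, and a logarithmic factor for a fixed error bound.

Later analyses have the same form. In [6], the number of leaders is bounded by $1+\ln((n-1)^2\kappa)$ times the optimum, where $\kappa$ is the ratio of the largest to the smallest link variance. In [7], the problem is shown to be NP-hard, and $k$ greedy leaders are shown to obtain a fraction $1-\frac{k}{(k-1)e}$ of the optimal improvement over the best single leader. In [8], the excess error of $t$ greedy nodes over the best $k$ nodes is bounded by a multiple of $e^{-(t-1)/k}$. None of these results shows that $O(k)$ greedy leaders are as good as the best $k$. Whether the network structure permits a better fixed-budget guarantee was asked in [5], and a related tightness question for noisy leaders appears in [9].

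We make the following contributions:

- We construct static networks with identical links on which the greedy algorithm needs $\pi^2/4-\epsilon$ times the optimal number of leaders.
- We prove that it needs at most $\lceil(1+\pi/2)k^*\rceil$ leaders on every connected undirected static network. This removes the dependence on $n$ and $\kappa$, and shows that the examples are asymptotically within 5% of the worst case. We do not determine the exact constant.
- We show that the greedy algorithm of [1] for switching topologies can lose a factor $\Omega(\log n)$ with only two topologies.

Section II gives the model and background. Section III treats static networks, and Section IV treats switching topologies. Section V concludes the paper. Two lemmas are proved in the appendix.

TABLE I. NOTATION

| Notation | Definition |
|---|---|
| $V$, $n$ | Node set and its size |
| $\Gamma_S$ | Error covariance matrix for leader set $S$ |
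| $R(S)$ | Total error $\mathrm{Tr}\,\Gamma_S$ |
| $\Delta(v\mid S)$ | Gain $R(S)-R(S+v)$ |
| $S_t$ | First $t$ greedy leaders |
| $O$ | Comparison leader set |
| $\alpha$, $k^*$ | Error bound, and fewest leaders meeting it |

## II. Background and Preliminaries

### A. System model

The network is a connected undirected graph on $V$. Each link has a positive noise variance, regarded as a resistance. Let $L$ be the Laplacian weighted by the conductances. For a nonempty leader set $S$, let $L_f$ be the submatrix of $L$ indexed by $V\setminus S$, and let $\Gamma_S$ be $L_f^{-1}$ padded with zero rows and columns on $S$. The total error is $R(S)=\mathrm{Tr}\,\Gamma_S$. We write $S+v$ for $S\cup\{v\}$. Inequalities between vectors are entrywise.

### B. The greedy algorithm

The problem is

$$\text{minimize } |S| \quad \text{s.t.}\quad R(S)\le\alpha . \tag{1}$$

Since $R(\emptyset)$ is infinite, the greedy algorithm starts from a singleton $S_1$ of minimum error. It obtains $S_{t+1}$ from $S_t$ by adding a node of maximum gain, and returns the first $S_t$ with $R(S_t)\le\alpha$.

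The function $R$ is nonincreasing and supermodular [1], [7]. That is, $\Delta(v\mid S)\ge\Delta(v\mid S')\ge0$ for $\emptyset\ne S\subseteq S'$. Hence the greedy gains $\delta_t=R(S_{t-1})-R(S_t)$ are nonincreasing.

### C. Review of electrical networks

The following facts are standard [10]. The matrix $\Gamma_S$ is entrywise nonnegative. For $B\subseteq V\setminus S$, put $K=\Gamma_S[B,B]$ and $D=K^{-1}$. Then $D$ is a Schur complement of $L_f$, so its off-diagonal entries are nonpositive. The matrix $D\,\Gamma_S[B,V]$ consists of hitting probabilities, so it is nonnegative. Moreover,

$$\Gamma_{S\cup B}=\Gamma_S-\Gamma_S[V,B]\,D\,\Gamma_S[B,V]. \tag{2}$$

In particular, $\Delta(v\mid S)=\|\Gamma_Se_v\|^2/\Gamma_S(v,v)$ for $v\notin S$.

If currents $p$ are injected and $S$ is grounded, the voltages are $\Gamma_Sp$. By Thomson's principle, $p^T\Gamma_Sp$ is the least energy of a flow carrying $p$ to $S$. By Dirichlet's principle,

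$$p^T\Gamma_Sp=\max\{2p^Ty-y^TLy:\ y=0\text{ on }S\}. \tag{3}$$

## III. Performance Bounds – Static Network

In this section, the lower bound is constructed first. It is then shown that no static network is much worse.

### A. Lower bound

**Theorem 1:** Fix $\theta\in(0,\pi/2)$. For all large $k$, there is a connected graph with unit link variances and a set $O$ of $k$ nodes with the following property. The first $T=\lfloor\theta^2k\rfloor$ greedy choices involve no ties, $R(S_1)>R(O)$, and

$$\frac{R(S_1)-R(S_T)}{R(S_1)-R(O)}=\sin^2\theta+o(1)\qquad(k\to\infty). \tag{4}$$

Consequently, for every $\epsilon>0$ there are instances of (1) on which the greedy algorithm returns more than $(\pi^2/4-\epsilon)k^*$ leaders.

The example is first built for the variance $Q(S)=p^T\Gamma_Sp$ of one weighted sum of states, a criterion of the type studied in [11]. The next lemma transfers it to the total error.

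**Lemma 1:** Let $H$ be a connected weighted network on a node set $W$, let $p\ge0$ be nonzero, and let $Q(S)=p^T\Gamma_Sp$ be computed in $H$. For every $\eta>0$, there are a connected graph with unit link variances whose node set contains $W$, and constants $B_0$ and $B_1>0$, such that:

(a) $|R(S\cup X)-B_0-B_1Q(S)|\le\eta B_1$ whenever $\emptyset\ne S\subseteq W$ and $X$ is empty or is a single node outside $W$.

(b) $R(\{v\})\ge B_0+B_1/\eta$ for every $v\notin W$.

Lemma 1 is proved in the appendix.

*Proof of Theorem 1:* For $j=1,\dots,T$, define

$$\chi_j=\theta-\frac{j-1}{\theta k}>0,\qquad A_j=\frac{\theta k}{\theta-\chi_j+\tan\chi_j},\qquad c_j=A_j-A_{j-1},$$

with $A_0=0$. Then $A_1=k\theta\cot\theta$ and $A_T<k$. For $j\ge2$, the mean value theorem gives $\chi,\chi'\in(\chi_j,\chi_{j-1})$ with

$$c_j=\Big(\frac{\tan\chi}{\theta-\chi+\tan\chi}\Big)^2\in(0,1),\qquad \sqrt{\frac{c_j}{A_jA_{j-1}}}=\sqrt{\frac1{A_{j-1}}-\frac1{A_j}}=\frac{\tan\chi'}{\theta k}. \tag{5}$$

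Let $H$ be the complete bipartite network between a set $O$ of $k$ nodes and nodes $s_1,\dots,s_T$. Every link at $s_j$ has conductance $c_j/k$. Put $g_1=1$ and $p_1=0$, and for $j\ge2$ put

$$g_j=g_{j-1}\Big(1-\sqrt{\frac{c_j}{A_jA_{j-1}}}\Big),\qquad p_j=g_{j-1}\Big(\sqrt{\frac{c_jA_j}{A_{j-1}}}-c_j\Big).$$

For large $k$ these numbers are positive, by (5). The vector $p$ has entry $p_j$ at $s_j$ and entry $g_TA_T/k$ at each node of $O$.

Suppose $s_1,\dots,s_t$ are grounded. Since $g_{j-1}A_{j-1}-p_j=g_jA_j$, the total current injected at the other nodes is $g_tA_t$. By symmetry, each node of $O$ has voltage $g_t$. For $j>t$, node $s_j$ has voltage $g_t+p_j/c_j$ and resistance $1/c_j+1/A_t$ to ground. By (2), adding $s_j$ decreases $Q$ by

$$g_t^2\cdot\frac{(1+p_j/(c_jg_t))^2}{1/c_j+1/A_t}.$$

The fraction equals 1 when $t=j-1$ and is strictly increasing in $t$. Thus $s_{t+1}$ decreases $Q$ by $g_t^2$, and every later $s_j$ decreases it by less. A node of $O$ has weighted degree $A_T/k<1$. Its resistance to ground therefore exceeds 1, and it also decreases $Q$ by less than $g_t^2$.

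For the first choice, the same computation gives

$$Q(\{s_1\})=A_1+Q(O),\qquad Q(O)=\sum_jp_j^2/c_j\le2T .$$

Every other node $v$ has weighted degree at most 1 and injected current at most 2. Taking $y$ constant off $v$ in (3) yields $Q(\{v\})\ge(A_1-2)^2$, which is of order $k^2$. Hence the greedy algorithm for $Q$ chooses $s_1,\dots,s_T$ in order, without ties.

By (5), $g_t=\cos\theta/\cos\chi_t+o(1)$ uniformly in $t$. Therefore

$$Q(S_1)-Q(S_T)=\sum_{t<T}g_t^2=\theta k\int_0^\theta\frac{\cos^2\theta}{\cos^2\chi}\,d\chi+o(k)=k\theta\sin\theta\cos\theta+o(k).$$

Dividing by $Q(S_1)-Q(O)=k\theta\cot\theta$ gives (4) for $Q$.

Now apply Lemma 1, with $\eta$ small enough in terms of $k$. All the comparisons above are strict. A node outside $W$ is not the best singleton, by (b), and has gain at most $2\eta B_1$ afterwards, by (a). So the greedy algorithm for $R$ makes the same $T$ choices, and (4) holds.

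Finally, take $\alpha=R(O)$. Then $k^*\le k$, while $R(S_T)>\alpha$ for large $k$. The algorithm returns more than $\theta^2k$ leaders, and $\theta$ can be arbitrarily close to $\pi/2$. ■

Taking $\theta=1$ shows that the fixed-budget fraction in [7] cannot be raised asymptotically above $\sin^21\approx0.708$ for this algorithm.

*Remark:* Theorem 4 of [1] states the ratio bound $1+\log(R_{max}/R(S^-))$, where $R_{max}$ is the largest singleton error and $S^-$ is the last infeasible greedy set. This bound does not hold as printed. In the proof of Lemma 1, keep the links of $H$ as weighted links instead of subdividing them. In the notation of that proof, $R_{max}\le(2+o(1))N/q$ and $R(S^-)>\alpha\ge(1-o(1))N/q$. The printed bound is then at most $1+\log 2+o(1)<\pi^2/4$. Wolsey's theorem [4] requires $\alpha$ to be subtracted from both the numerator and the denominator.

### B. Upper bound

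**Theorem 2:** For every connected undirected network, every nonempty $O\subseteq V$, every way of breaking ties, and $1\le T<n$,

$$R(S_T)-R(O)\le\delta_{T+1}\Big(\big(1+\tfrac\pi2\big)|O|-T\Big). \tag{6}$$

In particular, the greedy algorithm for (1) returns at most $\lceil(1+\pi/2)k^*\rceil$ leaders.

Inequality (6) treats $\delta_{T+1}$ as the price of a leader, as in bi-factor analyses of facility location [12]. Its proof uses two potentials. Define

$$f(z)=\begin{cases}z,&0\le z\le1,\\ \operatorname{arcsec}z+z-\sqrt{z^2-1},&z\ge1.\end{cases}$$

Then $f'(z)=1-\sqrt{1-z^{-2}}$ for $z\ge1$. So $f$ is increasing and concave, and $f\le\pi/2$.

Given $S$, let $B=O\setminus S$, take $K$ and $D$ as in Section II-C, and put $\sigma_o=\sqrt{K_{oo}}$. The potentials are

$$\Psi(S)=|B|-\sigma^TD\sigma,\qquad \Phi(S)=\sum_{o\in B}f(\Delta(o\mid S)).$$

The first is a grounded analogue of the sum in Foster's theorem [13]. The quantity $\sigma^TD\sigma$ is the magnitude, in the sense of [14], of the correlation matrix of $B$. We have

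$$0\le\Psi(S)\le|O|-1. \tag{7}$$

Indeed, $\Psi(S)=\sum_{o\ne o'}|D_{oo'}|(\sigma_o\sigma_{o'}-K_{oo'})\ge0$. If $B\neq\emptyset$, then $\sigma^TD\sigma\ge\sigma_o^2/K_{oo}=1$ by Cauchy–Schwarz.

The analysis of one greedy step reduces to the following inequality, which is proved in the appendix.

**Lemma 2:** Let $d\ge0$ be a vector with $\delta=\|d\|^2\ge1$. For $o$ in a finite index set, let $m_o\in[0,1]$, $\tau_o>0$ and $0\le t_o\le d$. Define

$$x=\sum_o m_o\tau_o,\qquad \rho_o=\sqrt{\frac{\tau_o}{1+\tau_o}},\qquad\gamma_o=\frac{\|d-t_o\|^2}{1+\tau_o},$$

$$\varepsilon=\frac{\|d-\sum_om_ot_o\|^2}{1+x},\qquad \varphi=\frac1{1+x}\Big(\sum_o\frac{m_o\rho_o}{1-\rho_o^2}\Big)^2-x .$$

Suppose that $\sum_om_ot_o\le d$, and that $\tau_o\le x$ and $\|t_o\|^2\le\tau_o\gamma_o$ for every $o$. Then

$$\varepsilon+\varphi+\sum_o\big(f(\delta)-f(\gamma_o)\big)\ge1 .$$

The next lemma says that each greedy step of gain at least 1 is paid for by the two potentials and by the improvement that the step makes on top of $O$.

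**Lemma 3:** Let $s$ be a node of maximum gain at $S\neq\emptyset$, let $S'=S+s$, and suppose $\delta=\Delta(s\mid S)\ge1$. Then

$$[R(S\cup O)-R(S'\cup O)]+[\Psi(S)-\Psi(S')]+[\Phi(S)-\Phi(S')]\ge1. \tag{8}$$

*Proof:* Let $d=\Gamma_Se_s/\sqrt{\Gamma_S(s,s)}$, so that $\|d\|^2=\delta$ and $\Gamma_{S'}=\Gamma_S-dd^T$. Let $a$ be the restriction of $d$ to $B$, let $K'=K-aa^T$, and let $\sigma'_o=\sqrt{K'_{oo}}$.

By Cauchy–Schwarz, $\sigma_o\sigma_{o'}\ge\sigma'_o\sigma'_{o'}+a_oa_{o'}$, with equality when $o=o'$. Hence every matrix $C$ with nonpositive off-diagonal entries satisfies the Kato-type inequality

$$\sigma^TC\sigma\le\sigma'^TC\sigma'+a^TCa. \tag{9}$$

*Case 1: $s\in O$.* Here $a^TDa=1$ and $\sigma'_s=0$. The matrix $D$ for $S'$ is obtained by deleting row and column $s$. So (9) with $C=D$ gives $\Psi(S')\le\Psi(S)$. The potential $\Phi$ loses the term $f(\delta)\ge1$, and its other terms do not increase. This proves (8).

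*Case 2: $s\notin O$.* Now $K'$ is positive definite. Put

$$b=Da\ge0,\qquad \mu^2=a^Tb<1,\qquad x=\mu^2/(1-\mu^2).$$

Since $a=Kb$, we have $b_o=0$ whenever $a_o=0$. For the indices with $a_o>0$, define

$$\tau_o=\frac{a_o^2}{K'_{oo}},\qquad m_o=\frac{(1+x)b_oK'_{oo}}{a_o},\qquad t_o=\frac{a_o}{K'_{oo}}\Gamma_{S'}e_o\ge0 .$$

We verify the hypotheses of Lemma 2. First, $\sum_om_o\tau_o=(1+x)\mu^2=x$. The identity $K'b=a/(1+x)$ and the nonnegativity of $K'$ give $m_o\le1$. Cauchy–Schwarz gives $\rho_o=a_o/\sigma_o\le\mu$, so $\tau_o\le x$.

By (2), $\Gamma_{S\cup O}(s,s)=\Gamma_S(s,s)/(1+x)$ and

$$\frac{\Gamma_{S\cup O}\,e_s}{\sqrt{\Gamma_S(s,s)}}=d-\sum_ob_o(\Gamma_{S'}e_o+a_od)=\frac{d-\sum_om_ot_o}{1+x}.$$

Thus $\sum_om_ot_o\le d$, and the first bracket of (8) equals $\varepsilon$. The same calculation with $O$ replaced by $\{o\}$, where $m_o=1$, gives $t_o\le d$ and $\gamma_o=\Delta(s\mid S+o)$.

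Adding $s$ and $o$ in either order shows that

$$\Delta(o\mid S)-\Delta(o\mid S')=\delta-\gamma_o. \tag{10}$$

The greedy choice gives $\Delta(o\mid S)\le\delta$. Hence $\|t_o\|^2/\tau_o=\Delta(o\mid S')\le\gamma_o$, which is the last hypothesis.

It remains to bound the other two brackets. The matrix $D'=(K')^{-1}=D+(1+x)bb^T$ satisfies $a^TD'a=x$. So (9) with $C=D'$ yields

$$\Psi(S)-\Psi(S')\ge(1+x)(b^T\sigma)^2-x=\varphi .$$

By (10), the bound $\Delta(o\mid S)\le\delta$ and the concavity of $f$,

$$\Phi(S)-\Phi(S')\ge\sum_o\big(f(\delta)-f(\gamma_o)\big).$$

Lemma 2 now gives (8). ■

*Proof of Theorem 2:* Scale the link variances so that $\delta_{T+1}=1$. Summing (8) over steps $2,\dots,T$ and using (7) gives

$$T-1\le R(O)-R(S_T\cup O)+(|O|-1)+\tfrac\pi2|O|-\Phi(S_T).$$

Every gain at $S_T$ is at most 1. By supermodularity,

$$\Phi(S_T)=\sum_{o\in O\setminus S_T}\Delta(o\mid S_T)\ge R(S_T)-R(S_T\cup O).$$

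Combining the two inequalities proves (6).

Let $O$ be optimal for (1), and suppose the algorithm returns $T+1\ge2$ leaders. Then $R(S_T)>\alpha\ge R(O)$, so (6) forces $T<(1+\pi/2)k^*$. ■

## IV. Performance Bounds – Time-varying Network

Suppose the network switches between connected topologies $G_1,\dots,G_r$ on $V$. The problem in [1] is

$$\text{minimize } |S|\quad\text{s.t.}\quad R(S\mid G_i)\le\alpha,\quad i=1,\dots,r. \tag{11}$$

The algorithm proposed there runs the greedy rule on $F(S)=\frac1r\sum_i\max\{R(S\mid G_i),\alpha\}$ until $F(S)\le\alpha$. Theorem 2 does not extend to it, even for $r=2$.

**Theorem 3:** For infinitely many $n$, there is an instance of (11) with two tree topologies on $n$ nodes and link variances in $[1/n,1]$ on which this algorithm returns at least $k^*(\log_2n)/28$ leaders, however ties are broken. The same holds for the greedy algorithm applied to the average of the two errors.

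As in the classical bad examples for greedy set cover [15], the algorithm is offered a long sequence of slightly better decoys. Here each decoy is close to one optimal leader in the first topology and to another in the second.

*Proof:* Let $M\ge1$, $k=2^{M+1}$, $N=5Mk\cdot16^M$ and $\alpha=Mk$. Consider the strings $z=(z_0,\dots,z_M)\in\{0,1\}^{M+1}$. In *round* $i\in\{1,\dots,M\}$, pair $z$ with the string obtained by flipping $z_0,\dots,z_{i-1}$. The nodes are:

- a root;
- a cluster $C_z$ of $N$ nodes for each $z$, one of which is its hub;
- one relay for each pair in each round, giving $Mk/2$ relays.

Paired strings in round $i$ agree in bit $z_i$. The *level* of their relay is $2i-2+z_i$. Put $d_i(z)=4^{-(2i-2+z_i)}$ for $i\le M$, and $d_{M+1}(z)=4^{-2M}$.

For $b\in\{0,1\}$, topology $G_{b+1}$ is built as follows. For each $z$ with $z_0=b$, a path of total resistance $d_1(z)$ joins the root to the hub of $C_z$. The round-$i$ relay of $z$ lies on this path at resistance $d_{i+1}(z)$ from the hub. The other nodes of $C_z$ are attached to the hub by links of resistance $1/(kN)$. All nodes of clusters with $z_0\ne b$ are attached to the root by links of resistance $1/(kN)$.

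Paired strings differ in $z_0$, so each relay occurs once in each topology, and both topologies are trees. On a tree, $R(\{v\})$ is the sum of the distances to $v$. Every branch at the root has fewer than $n/2$ nodes, so the root is the unique best singleton in both topologies.

Let $S$ contain the root. Set $v_z(S)=0$ if $S$ meets $C_z$. Otherwise let $v_z(S)$ be the resistance from the hub of $C_z$ to the nearest leader on its path. Each relay has error at most 1, and the links of resistance $1/(kN)$ affect the total by at most 2. Hence

$$\Big|R(S\mid G_{b+1})-N\sum_{z:\,z_0=b}v_z(S)\Big|\le Mk/2+2\le Mk. \tag{12}$$

The root together with the hubs is therefore feasible, so $k^*\le k+1$. If $S$ meets at most one cluster, then both errors are at least $N4^{-2M}-Mk>\alpha$. By monotonicity this also holds when $S$ omits the root. Such sets are infeasible, and on them $F$ equals the average error.

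We claim that after the root, the algorithm selects all the relays in order of level. Suppose $S$ consists of the root, all relays of level below $j$, and a proper subset of those of level $j$. Write $j=2i-2+e$ with $e\in\{0,1\}$, and put $\nu=4^{-j}$. Then $v_z(S)=\nu$ if $z_i=e$ and the round-$i$ relay of $z$ is unselected. In all other cases $v_z(S)\le\nu/4$. The decrease in $\sum_zv_z$ from one more node is bounded as follows.

- An unselected relay of level $j$ gives at least $3\nu/2$.
- Any other unselected relay gives at most $5\nu/4$. Indeed, at most one of its strings has $z_i=e$, because pairs in later rounds differ in bit $i$.
- A cluster node gives at most $\nu$.

In the sum of the two errors, this margin is $N\nu/4\ge5Mk$. By (12), a comparison of two candidates is perturbed by at most $4Mk$. So a relay of level $j$ is selected, and the claim follows.

The algorithm thus returns more than $Mk/2\ge\frac25Mk^*$ leaders. Since $n\le21M\cdot64^M\le2^{11M}$, the theorem follows. ■

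This loss belongs to the algorithm and not to the problem. Running the static algorithm on each topology separately and taking the union solves (11) with at most $r\lceil(1+\pi/2)k^*\rceil$ leaders, by Theorem 2.

## V. Conclusion

For a static undirected network, the logarithmic guarantee for greedy leader selection can be replaced by a constant. Asymptotically, the best such constant is at least $\pi^2/4$ and at most $1+\pi/2$. With two topologies, the greedy algorithm for the combined objective can lose a logarithmic factor. The exact static constant remains open.

## Appendix

*Proof of Lemma 1:* Scale $p$ so that its entries sum to 1. Add to $H$ a node $v_0$, joined to each $v$ by conductance $\zeta p_v$. Let $r(S)$ be the resistance from $v_0$ to $S\subseteq W$. A Schur complement gives $1/r(S)=\zeta-\zeta^2Q(S)+O(\zeta^3)$, so

$$r(S)=1/\zeta+Q(S)+O(\zeta).$$

Fixing a small $\zeta$, it suffices to prove the lemma with $r$ in place of $Q$. By continuity and scaling, the conductances may be taken to be integers. Implied constants below depend only on this network.

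For arbitrarily large $q$, there are $q$-regular graphs with $N\ge q^5$ nodes whose Laplacian $L_0$ has second smallest eigenvalue at least $q-2\sqrt q\ge q/2$ [16]. Replace $v_0$ by such an expander, and put $\Lambda=q^2$. Replace each link of conductance $c$ inside $W$ by $2c\Lambda$ parallel paths of two unit links. Replace each link of conductance $c$ at $v_0$ by $c\Lambda$ unit links into the expander, using each expander node at most once.

Let $Y$ be the block of $\Gamma_{S\cup X}$ on the expander, and let $\mathcal E=\mathbf 1^TY\mathbf 1/N^2$. For $y\perp\mathbf 1$, Thomson's principle gives

$$0\le y^TYy\le y^TL_0^+y\le2\|y\|^2/q .$$

The middle inequality is an equality if $L_0^+y$ vanishes at all attachment nodes and on $X$. This condition defines a subspace of codimension $O(\Lambda)$. Therefore

$$\mathrm{Tr}\,Y=\mathrm{Tr}\,L_0^++N\mathcal E+O(\Lambda). \tag{13}$$

Suppose $S\ne\emptyset$. The $O(\Lambda)$ nodes outside the expander are within bounded distance of $S$, so they contribute $O(\Lambda)$ to $R(S\cup X)$.

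To bound $\mathcal E$ from above, spread the unit electrical flow from $v_0$ to $S$ evenly over the replacement links. It has energy $r(S)/\Lambda$ and draws current $O(1/\Lambda)$ from each of $O(\Lambda)$ expander nodes. Supplying these currents from the uniform source costs energy $O(1/(q\Lambda))$ inside the expander.

To bound $\mathcal E$ from below, use in (3) the voltages of the same flow divided by $\Lambda$. Extend them constantly over the expander and linearly along the paths. This gives the value $r(S)/\Lambda$. Resetting the voltage on $X$ to zero changes the value by $O(q/\Lambda^2)$.

Thus $\Lambda\mathcal E=r(S)+O(1/q)$. Since $N\ge q\Lambda^2$, part (a) holds for large $q$, with $B_0=\mathrm{Tr}\,L_0^+$ and $B_1=N/\Lambda$.

If the only leader is $v\notin W$, then (13) still holds. The degree of $v$ is at most $q+1$, so (3) gives $\mathcal E\ge(1-1/N)^2/(q+1)$. Hence $\Lambda\mathcal E\to\infty$, which proves (b). ■

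*Proof of Lemma 2:* If there are no indices, then $\varepsilon=\delta\ge1$. Otherwise $x>0$. Put

$$w=\sqrt{\frac{\delta-1}{\delta+1}},\qquad h=1-w,\qquad\ell=\frac{1-w}{1+w},\qquad\mu=\sqrt{\frac x{1+x}},\qquad u_o=\frac{d^Tt_o}\delta .$$

Then $\rho_o\le\mu$, and

$$\delta=\frac{1+w^2}{1-w^2},\quad \ell=\delta f'(\delta),\quad h\delta=\ell+w,\quad h^2(1+\delta)=2\ell,\quad \ell(\delta-1)=\frac{2w^2}{(1+w)^2}\le w .$$

We have $(1+\tau_o)\gamma_o=\delta(1-2u_o)+\|t_o\|^2$ and $\delta u_o^2\le\|t_o\|^2\le\min\{\tau_o\gamma_o,\delta u_o\}$. It follows that $\gamma_o>0$ and

$$\gamma_o\le\delta(1-2u_o),\qquad(1+\tau_o)\gamma_o\le\delta(1-u_o),\qquad u_o\le\frac{\rho_o}{1+\rho_o}. \tag{14}$$

The last inequality is a restatement of $u_o^2\le\tau_o(1-2u_o)$.

Define $\xi(\gamma)=\ell(\delta/\gamma-1)$ for $1\le\gamma\le\delta$, and $\xi(\gamma)=\ell(\delta-1)+1-\gamma$ for $\gamma<1$. Since $z^2f'(z)$ decreases for $z\ge1$,

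$$0\le\xi(\gamma)\le f(\delta)-f(\gamma). \tag{15}$$

Also define

$$X_o=h^2\delta\tau_o+2h\delta u_o,\qquad Y_o=\frac{2w\rho_o}{1+\rho_o}-h^2\tau_o=w^2-\frac{(\rho_o-w)^2}{1-\rho_o^2}.$$

Let $I$ be the set of indices with both $\rho_o>w$ and $\gamma_o<1$.

*Step 1: If $o\notin I$, then $X_o-Y_o\le\xi(\gamma_o)$.* Drop the index. With $\tau=\rho^2/(1-\rho^2)$, the difference $X-Y$ equals

$$J(\rho,u)=2\ell\tau+2(\ell+w)u-\frac{2w\rho}{1+\rho}.$$

For $y\in[0,w]$, put $j=2y^2/(1-y^2)\le\delta-1$ and $u_y=y^2/(1+y^2)$. We claim that

$$J(\rho,u)\le\ell j\quad\text{if}\quad 0\le u\le u_y,\quad u\le\frac\rho{1+\rho},\quad1+\tau\le(1+j)(1-u). \tag{16}$$

For fixed $u$, the function $J$ is convex in $\rho$, so it suffices to check the two extreme values of $\rho$. At the lower one, $\rho/(1+\rho)=u$, and

$$J=\frac{2\ell u(1-u)}{1-2u}\le\frac{2\ell u_y}{1-2u_y}=\ell j .$$

At the upper one, $2\tau-j=2(1+j)(u_y-u)\ge0$. Hence $\rho\ge y$, and

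$$J-\ell j=2(\ell j-w)(u_y-u)+2(\ell+w)u_y-\frac{2w\rho}{1+\rho}.$$

The first term is nonpositive. The function $y(1+y)/(1+y^2)$ increases on $[0,1]$, so $(\ell+w)u_y\le wy/(1+y)\le w\rho/(1+\rho)$. This proves (16).

If $\gamma\ge1$, choose $y$ with $1+j=\delta/\gamma$. The conditions of (16) are then exactly (14), so $J\le\xi(\gamma)$.

If $\gamma<1$, then $\rho\le w$. So (16) applies with $y=w$ and with $\min\{u,u_w\}$ in place of $u$. If $u>u_w$, the remaining part of $J$ is

$$2h\delta(u-u_w)\le1-\delta(1-2u)\le1-\gamma .$$

Again $J\le\xi(\gamma)$.

*Step 2: Lower bounds on $\varepsilon$ and $\varphi$.* Let

$$e=d-\sum_{o\in I}m_ot_o,\qquad x_I=\sum_{o\in I}m_o\tau_o,\qquad Z_o=\frac{\|d-m_ot_o\|^2}{1+m_o\tau_o}\le\delta .$$

For every vector $v$, we have $\varepsilon\ge2v^T(d-\sum_om_ot_o)-(1+x)\|v\|^2$. Take $v=he/(1+x_I)$, which satisfies $0\le v\le hd$. This gives

$$\varepsilon\ge(1-w^2)\frac{\|e\|^2}{1+x_I}-\sum_{o\notin I}m_oX_o .$$

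The vectors $t_o$ have nonnegative inner products, so

$$(1+x_I)\delta-\|e\|^2\le\sum_{o\in I}(1+m_o\tau_o)(\delta-Z_o)\le(1+x_I)\sum_{o\in I}(\delta-Z_o).$$

Consequently

$$\varepsilon\ge1+w^2-\sum_{o\notin I}m_oX_o-(1-w^2)\sum_{o\in I}(\delta-Z_o). \tag{17}$$

Next we show that $\varphi\ge0$ and

$$\varphi\ge-w^2+\sum_{o\notin I}m_oY_o+w^2\sum_{o\in I}m_o. \tag{18}$$

For every real $z$,

$$\varphi\ge2z\sum_o\frac{m_o\rho_o}{1-\rho_o^2}-z^2(1+x)-x .$$

If $I=\emptyset$, the choice $z=w$ gives (18). In all cases, the choice $z=\mu$ gives $\varphi\ge\sum_o2m_o\rho_o(\mu-\rho_o)/(1-\rho_o^2)\ge0$. Adding $w^2$ yields $\varphi+w^2\ge\sum_om_oU_o(\mu)$, where

$$U_o(z)=\frac{2\rho_o(z-\rho_o)}{1-\rho_o^2}+w^2\tau_o\frac{1-z^2}{z^2}.$$

The derivative of $U_o$ has the sign of $z^3-w^2\rho_o$, so $U_o$ is nondecreasing for $z\ge\max\{w,\rho_o\}$. If $I\ne\emptyset$, then $\mu>w$. So $U_o(\mu)\ge U_o(w)=Y_o$ when $\rho_o\le w$, and $U_o(\mu)\ge U_o(\rho_o)=w^2\ge Y_o$ when $\rho_o>w$. This proves (18).

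Adding (17) and (18) and using Step 1 gives

$$\varepsilon+\varphi+\sum_{o\notin I}\xi(\gamma_o)+\sum_{o\in I}\big[(1-w^2)(\delta-Z_o)-w^2m_o\big]\ge1. \tag{19}$$

By (15), the lemma follows if $I=\emptyset$. Assume from now on that $I\ne\emptyset$.

*Step 3: The case $w\le2/5$.* For $o\in I$,

$$Z_o\ge\frac{(1+\tau_o)\gamma_o}{1+m_o\tau_o}=\frac{\gamma_o}{1-(1-m_o)\rho_o^2}\ge\gamma_o\big(1+(1-m_o)w^2\big).$$

Since $\gamma_o<1$, the bracket in (19) is at most $1+w^2+w^4-\gamma_o$. Also $f(\gamma_o)=\gamma_o$. It therefore suffices to show that $f(\delta)-1\ge w^2+w^4$. Now

$$f(\delta)-1=2\arctan w-\frac{2w}{1+w}.$$

The ratio of its derivative to that of $w^2+w^4$ is $2/[(1+w^2)(1+w)^2(1+2w^2)]$, which decreases from 2. The difference of the two functions thus starts at 0, increases, and then decreases. At $w=2/5$ we have $f(\delta)-1>0.1895$ and $w^2+w^4=0.1856$. So the difference is nonnegative on $[0,2/5]$.

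*Step 4: The case $w>2/5$.* Regard the following as functions of $w$, with $\vartheta=2\arctan w$:

$$P(w)=\frac{f(\delta)-1}\delta=1-\sin\vartheta+(\vartheta-1)\cos\vartheta,\qquad \tilde P(w)=\frac{\ell(\delta-1)}\delta=\frac{2w^2(1-w)}{(1+w)(1+w^2)}.$$

By (15), $\tilde P\le P$. Since $dP/d\vartheta=(1-\vartheta)\sin\vartheta$, the function $P$ increases and then decreases. The maximum of $\tilde P$ occurs where $w+w^2+w^3=1$. There $w<0.55$ and $\tilde P=w^2(1-w)<0.137<P(2/5)$. Hence, for every $w'\in(w,1)$,

$$P(w)\ge\min\{P(2/5),P(w')\}\ge\tilde P(w'). \tag{20}$$

Let $o_1$ minimize $\gamma_o$, and put $\lambda=\gamma_{o_1}<1$. Divide $d$ and all $t_o$ by $\sqrt\lambda$. The hypotheses of the lemma are preserved, $\varphi$ is unchanged, and the new set $I$ is empty. Let $w'>w$ and $\ell'$ be the new parameters. Then (19), multiplied by $\lambda$, gives

$$\lambda(1-\varphi)\le\varepsilon+\sum_o\lambda\ell'(\delta/\gamma_o-1).$$

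By (20), the term for $o_1$ is $\delta\tilde P(w')\le f(\delta)-1$. By (15) and the concavity of $f$, every other term is at most

$$\lambda\big(f(\delta/\lambda)-f(\gamma_o/\lambda)\big)\le f(\delta)-f(\gamma_o).$$

Finally, $\varphi\ge0$ gives $(1-\lambda)(1-\varphi)\le1-f(\gamma_{o_1})$. Adding these bounds yields $1-\varphi\le\varepsilon+\sum_o(f(\delta)-f(\gamma_o))$. ■
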